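\documentclass[letterpaper,twocolumn]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\reg}{\mathtt{reg}}
\begin{document}
\title{Worst-Case and Regret Equilibria under Round Metrics:\\ A Short Existence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a distance-based equilibrium, each agent responds to a ball of profiles around the actual strategies of her opponents. Acar and Meir state that every finite game has such an equilibrium under each of three rules: worst case, worst-case regret and best case. We give one short proof for the first two rules, which applies Brouwer's theorem to an explicit map. It covers all finite games and all radii, provided that the metric is \emph{round}: it is continuous, and closed balls are the closures of open balls. Every norm, and in particular the Euclidean one, gives such a metric. The statement cannot be proved as printed. Best-case equilibria fail to exist in Matching Pennies, even for the Euclidean metric, and the other two kinds can fail to exist for a continuous metric that is not round. For round metrics, our proof also establishes a corrected best-case statement, in which an agent may randomize among her best-case responses.
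\end{abstract}

\section{Introduction}

An agent rarely knows the exact probabilities with which her opponents play. Acar and Meir \cite{AM} model this by letting her consider every profile within a given distance of the true one, and choose by a rule for strict uncertainty. Their main general result (Theorem~17 in \cite{AM}) is that every finite game has an equilibrium under the worst-case ($W$), best-case ($B$) and worst-case regret ($WR$) rules. They outline a long proof by Kakutani's theorem. It checks convexity and upper continuity of three best-response correspondences, and uses a piecewise linearity argument for regret.

In this work, we take a more direct route. Each agent moves toward an average of the mixed strategies that improve on her own, weighted by their gains. We test a fixed point of this map against a single scenario, namely the one that is worst for her current strategy. This shows at once that the squared gains integrate to zero.

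The closest existence result that we know is due to Lanzetti et al.\ \cite{LFBDP}. They treat the worst-case rule for ambiguity sets that vary hemicontinuously, allowing also correlated beliefs and infinite action sets. Their proof combines Berge's maximum theorem, concavity and Glicksberg's fixed point theorem, and hemicontinuity of the balls is a further step. Aghassi and Bertsimas \cite{AB} use Kakutani's theorem in a similar way for uncertain payoffs. For general concave games there are also proofs from Brouwer's theorem. Nikaid\^o and Isoda \cite{NI} argue by contradiction and build their map from a finite subcover. Geanakoplos \cite{G} uses a penalized best response, which must be shown to be unique and continuous.

The ingredients of our proof have a history of their own. The map is that of Nash \cite{N}, with his sum over pure strategies replaced by an integral over mixed ones. Closest in method are Becker and Chakrabarti \cite{BC}, who use continuous better-response maps for games with a continuum of strategies. Integrals of gains also drive the continuous Brown--von Neumann--Nash dynamics \cite{HOR}, and the use of squared gains goes back to Brown and von Neumann \cite{BvN}. Our correction of the best-case rule follows Crawford's equilibrium in beliefs \cite{C}. What we add is a short way of combining these ideas for distance-based equilibria, together with the counterexamples.

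\paragraph{Contribution and paper structure}
The next two sections fix notation and recall the model. We then prove that $W$- and $WR$-equilibria exist in every finite game, for all radii and all round metrics. The entire argument consists of Lemma~\ref{lem:cont} and the proof of Theorem~\ref{thm:main}. It needs no set-valued fixed point theorem, no computation of best responses, no covering or approximation step, and no separate treatment of regret. The only result quoted beyond elementary analysis is Brouwer's theorem, which is natural since radius zero already gives Nash's theorem.

This falls short of the printed statement in two respects, and in both the statement is false. Proposition~\ref{prop:B} refutes its $B$ part, for which Theorem~\ref{thm:main} supplies a corrected version. Proposition~\ref{prop:metric} shows that its $W$ and $WR$ parts do not hold for arbitrary metrics, which \cite{AM} allows.

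\section{Preliminaries and Notation}

A finite game $\mathcal{G}=(N,A,u)$ has agents $N=\{1,\dots,n\}$, nonempty finite action sets $A_i$, and payoffs $u_i$. The mixed strategies of agent $i$ form a simplex $\Pi_i\subseteq\mathbb{R}^{A_i}$, whose vertices we identify with her actions. Put $\Pi=\prod_j\Pi_j$ and $\Pi_{-i}=\prod_{j\ne i}\Pi_j$. All topological terms refer to the usual topology of these sets.

For $\sigma\in\Pi_i$ and $y\in\Pi_{-i}$, the expected payoff $u_i(\sigma,y)$ is continuous in $(\sigma,y)$ and linear in $\sigma$. The \emph{regret} is the continuous function
\[
\reg_i(\sigma,y)=\max_{a\in A_i}u_i(a,y)-u_i(\sigma,y).
\]
We write $\mathbb{E}$ for expectation over a uniformly random point $\sigma$ of the simplex $\Pi_i$. A continuous nonnegative function of $\sigma$ with expectation zero vanishes everywhere.

We use Brouwer's theorem \cite{Br} in the following form: \emph{a continuous map from a nonempty compact convex subset of $\mathbb{R}^k$ to itself has a fixed point.}

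\section{Distance-based Equilibria}

\subsection{Distance-based uncertainty}

Agent $i$ has a metric $d_i$ on $\Pi_{-i}$ and a radius $r_i\ge0$, called her \emph{ignorance factor}. Her \emph{belief set} at $\pi\in\Pi$ is
\[
\calB_i(\pi)=\{y\in\Pi_{-i} : d_i(\pi_{-i},y)\le r_i\}.
\]
All metrics in this paper are continuous functions on $\Pi_{-i}\times\Pi_{-i}$, so belief sets are nonempty and compact.

\begin{definition}
A continuous metric $d$ is \emph{round} if, whenever $d(x,y)=r>0$, the point $y$ is a limit of points $z$ with $d(x,z)<r$.
\end{definition}

A metric given by a norm is round: take $z=y+t(x-y)$, which lies in the convex set $\Pi_{-i}$, and let $t\downarrow0$. This includes the Euclidean metric used in \cite{AM}, every $\ell_p$ distance, and sums or maxima of such distances over the opponents.

\subsection{Local responses}

A rule assigns a value $V_i(\sigma,\pi)$ to each strategy $\sigma\in\Pi_i$ at each profile $\pi$. The first three rules below are those of \cite{AM}, and the fourth is our substitute for $B$. All extrema are over $y\in\calB_i(\pi)$.
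\begin{itemize}
\item[$\blacktriangleright$] \textbf{(W) Worst case:}\\ $V_i(\sigma,\pi)=\min_y u_i(\sigma,y)$.
\item[$\blacktriangleright$] \textbf{(WR) Worst-case regret:}\\ $V_i(\sigma,\pi)=\min_y\,(-\reg_i(\sigma,y))$.
\item[$\blacktriangleright$] \textbf{(B) Best case:}\\ $V_i(\sigma,\pi)=\max_y u_i(\sigma,y)$.
\item[$\blacktriangleright$] \textbf{(AB) Action-wise best case:}\\ $V_i(\sigma,\pi)=\sum_{a\in A_i}\sigma(a)\max_y u_i(a,y)$.
\end{itemize}
A \emph{best response} at $\pi$ is a maximizer of $V_i(\cdot,\pi)$. The next observation explains the fourth rule, and is not needed for the existence proof.

\begin{observation}\label{obs:hull}
At any profile, the $AB$-best responses form the convex hull of the $B$-best responses.
\end{observation}

\begin{proof}
Let $\beta(a)=\max_y u_i(a,y)$ and $\beta^*=\max_a\beta(a)$. The $B$-value of any strategy is at most its $AB$-value, which is at most $\beta^*$. Both values equal $\beta(a)$ at an action $a$, so both have maximum $\beta^*$. Hence every $B$-best response is an $AB$-best response. The latter are exactly the mixtures of the actions with $\beta(a)=\beta^*$, and these actions are $B$-best responses.
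\end{proof}

\subsection{Equilibrium}

Given a rule for each agent, $\pi$ is an \emph{equilibrium} if each $\pi_i$ is a best response at $\pi$. If all agents use the rule $\star$, we call $\pi$ a \emph{$\star_{\mathbf r}$-equilibrium}, where $\mathbf r=(r_1,\dots,r_n)$. A scalar subscript $r$ means that all radii equal $r$.

\section{Existence Results}

Roundness enters only through the following lemma. It is an instance of Berge's maximum theorem \cite{Be} that is quick to prove directly.

\begin{lemma}\label{lem:cont}
If $d_i$ is round and $h:\Pi_i\times\Pi_{-i}\to\mathbb{R}$ is continuous, then $F(\sigma,\pi)=\min_{y\in\calB_i(\pi)}h(\sigma,y)$ is continuous.
\end{lemma}

\begin{proof}
If $r_i=0$, then $F(\sigma,\pi)=h(\sigma,\pi_{-i})$. Let $r_i>0$ and $t\in\mathbb{R}$. The set $\{F\le t\}$ is closed, being a projection of the compact set
\[
\{(\sigma,\pi,y): d_i(\pi_{-i},y)\le r_i,\ h(\sigma,y)\le t\}.
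\]
The set $\{F<t\}$ is open, since by roundness it equals
\[
\bigcup_y\,\{(\sigma,\pi): d_i(\pi_{-i},y)<r_i,\ h(\sigma,y)<t\}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $\mathcal{G}$ be a finite game, with round metrics $d_i$ and any radii $r_i\ge0$. If each agent uses one of the rules $W$, $WR$, $AB$, then an equilibrium exists. In particular, $\mathcal{G}$ has a $W_{\mathbf r}$-, a $WR_{\mathbf r}$- and an $AB_{\mathbf r}$-equilibrium.
\end{theorem}

\begin{proof}
Each $V_i$ is continuous, by Lemma~\ref{lem:cont} with $h=u_i$, $h=-\reg_i$ or $h=-u_i(a,\cdot)$. So is the gain
\[
g_i(\sigma,\pi)=\max\{0,\,V_i(\sigma,\pi)-V_i(\pi_i,\pi)\}.
\]
Define
\[
f_i(\pi)=\frac{\pi_i+\mathbb{E}[\,g_i(\sigma,\pi)\,\sigma\,]}{1+\mathbb{E}[\,g_i(\sigma,\pi)\,]}.
\]
This is a probability vector, and it is continuous in $\pi$ because $g_i$ is uniformly continuous. By Brouwer's theorem, $(f_1,\dots,f_n):\Pi\to\Pi$ has a fixed point $\pi$. Fix $i$, and write $g(\sigma)=g_i(\sigma,\pi)$. The equation $f_i(\pi)=\pi_i$ says that
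\begin{equation}\label{eq:balance}
\mathbb{E}[\,g(\sigma)(\sigma-\pi_i)\,]=0.
\end{equation}

There is a linear function $\ell$ such that, for all $\sigma\in\Pi_i$,
\begin{equation}\label{eq:linear}
V_i(\sigma,\pi)-V_i(\pi_i,\pi)\le\ell(\sigma-\pi_i).
\end{equation}
For $AB$, take $\ell=V_i(\cdot,\pi)$. For $W$ and $WR$, let $y$ attain the minimum that defines $V_i(\pi_i,\pi)$. The same $y$ is available in the minimum that defines $V_i(\sigma,\pi)$. So the left side of \eqref{eq:linear} is at most $u_i(\sigma,y)-u_i(\pi_i,y)$, the term $\max_a u_i(a,y)$ cancelling in the case of regret. Take $\ell=u_i(\cdot,y)$.

Multiply \eqref{eq:linear} by $g(\sigma)\ge0$, which turns its left side into $g(\sigma)^2$. Taking expectations and using \eqref{eq:balance},
\[
\mathbb{E}[\,g(\sigma)^2\,]\le\ell\big(\mathbb{E}[\,g(\sigma)(\sigma-\pi_i)\,]\big)=0.
\]
Thus $g$ vanishes everywhere, that is, $\pi_i$ is a best response.
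\end{proof}

\section{Discussion through Examples}

Two-player games with two actions each suffice to show why Theorem~\ref{thm:main} has to differ from the statement in \cite{AM}. We encode a mixed strategy $(p,1-p)$ by the number $2p-1\in[-1,1]$, writing $x$ for agent~1 and $y$ for agent~2. Any two functions that are affine in each of $x$ and $y$ are the expected payoffs of such a game. Both agents use the same metric $d$ on $[-1,1]$ and the same radius $r$.

\subsection{Matching Pennies}

Here $u_1=xy$ and $u_2=-xy$, as in Figure~\ref{fig:mp}.

\begin{figure}[ht]
\centering
\begin{tabular}{r|c|c|}
\multicolumn{1}{r}{} & \multicolumn{1}{c}{$y=1$} & \multicolumn{1}{c}{$y=-1$}\\
\cline{2-3}
$x=1$ & $1,\,-1$ & $-1,\,1$\\
\cline{2-3}
$x=-1$ & $-1,\,1$ & $1,\,-1$\\
\cline{2-3}
\end{tabular}
\caption{Matching Pennies in the coordinates $x,y$.}
\label{fig:mp}
\end{figure}

\begin{proposition}\label{prop:B}
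For any continuous metric $d$ and any $0<r<d(-1,1)$, Matching Pennies has no $B_r$-equilibrium. For the Euclidean distance between probability vectors, this covers all $0<r<\sqrt2$.
\end{proposition}

\begin{proof}
Let $K$ be the largest absolute value of a point in agent~1's belief set. As $r>0$ and $d$ is continuous, this set has more than one point, so $K>0$. The $B$-value of $x$ is at most $|x|K$, and one of $x=\pm1$ has value $K$. Hence all her best responses are pure. The same holds for agent~2, so an equilibrium must be pure.

At a pure profile, one agent receives $-1$. Her other action has $B$-value $1$. Her current action pays $1$ only against the opponent's other action, which is outside her compact belief set because $r<d(-1,1)$. Its $B$-value is therefore less than $1$, and it is not a best response.
\end{proof}

The example locates the obstacle to a proof by Kakutani's theorem. Under the Euclidean metric, the $B$-value of $x$ against $y=0$ is $K|x|$. The best responses are then $-1$ and $1$, which is not a convex set. By Observation~\ref{obs:hull}, the rule $AB$ is exactly what results from convexifying, and it makes $(0,0)$ an equilibrium.

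The same game shows why our map averages over mixed strategies. If the belief set is all of $[-1,1]$, the $W$-value of $x$ is $-|x|$. No pure deviation ever gains, so Nash's original map would fix every profile, although $x=0$ is the only best response.

\subsection{A Metric with a Shortcut}

Add a link of length $\frac12$ between the points $0$ and $1$ of $[-1,1]$, and let $d$ be the resulting shortest-path metric:
\begin{multline*}
d(s,t)=\min\big\{|s-t|,\ |s|+\tfrac12+|1-t|,\\
|1-s|+\tfrac12+|t|\big\}.
\end{multline*}
Since $\min\{|s-t|,\frac12\}\le d(s,t)\le|s-t|$, this metric is continuous and induces the usual topology.

\begin{proposition}\label{prop:metric}
For this metric and $r=\frac12$, there is a $2\times2$ game with no $W_r$-equilibrium, and a $2\times2$ game with no $WR_r$-equilibrium.
\end{proposition}

\begin{proof}
The ball around $s$ is $[s-\frac12,s+\frac12]\cap[-1,1]$, with the point $1$ added if $s=0$ and the point $0$ added if $s=1$. Its least point $m(s)$ and greatest point $M(s)$ satisfy
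\begin{equation}\label{eq:jump}
\begin{aligned}
&M(s)<\tfrac12<-m(s) &&\text{if } s<0,\\
&M(s)>\tfrac12\ge-m(s) &&\text{if } s\ge0.
\end{aligned}
\end{equation}

For $W$, take $u_1=(1+x)(\frac12-y)$ and $u_2=(1+y)(\frac12+x)$. The values of the two agents are $(1+x)(\frac12-M(y))$ and $(1+y)(\frac12+m(x))$. Note that $m(1)=0$ and $m(-1)=-1$. In an equilibrium, $y<0$ forces $x=1$ by \eqref{eq:jump}, and then $y=1$. Likewise, $y\ge0$ forces $x=-1$, and then $y=-1$. Both cases are contradictory.

For $WR$, take Matching Pennies. The regret of $x$ against $z$ is $|z|-xz$. Put $P=\max\{M(y),0\}$ and $Q=\max\{-m(y),0\}$, so that $P+Q>0$. The worst-case regret of $x$ is
\[
\max\{P(1-x),\,Q(1+x)\},
\]
and its unique minimizer is $x=(P-Q)/(P+Q)$. By \eqref{eq:jump}, an equilibrium has $x>0$ if $y\ge0$, and $x<0$ if $y<0$. The same computation for agent~2, whose payoff has the opposite sign, gives $y<0$ if $x\ge0$, and $y>0$ if $x<0$. No profile meets these conditions.
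\end{proof}

\section{Conclusion and Future Avenues}

For round metrics, one explicit map and one linear inequality give worst-case and regret equilibria in every finite game. They also give best-case equilibria once agents may randomize among their best-case responses. Neither this proviso nor the assumption on the metric can simply be dropped.

We have shown roundness to be sufficient, and do not claim that it is necessary: the proof of Theorem~\ref{thm:main} applies whenever the values $V_i$ are continuous. It would be interesting to characterize the metrics for which existence holds in all games, and the games that have $B_{\mathbf r}$-equilibria in the original sense.

\end{document}
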